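# Sparsity and stability of minimum norm interpolation in the $\ell_1(\mathbb N)$ space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum norm interpolation problem in $\ell_1(\mathbb N)$ with $m$ conditions has a solution with at most $m$ nonzero components. We ask how stably an interpolant can depend on the data when it may have $m+k$ nonzero components and a norm within a factor $1+\epsilon$ of the minimum. When the dual polytope has $O(m)$ facets, we prove that the logarithm of the best Lipschitz constant has the exact worst-case order $m/(k+1)+\log(m/\epsilon)$. For arbitrary functionals the same holds up to a logarithmic factor in the first term. In particular, for every $\delta>0$, polynomial stability is always attainable with $(1+\delta)m$ components, with no condition number in the bound. For fixed $\epsilon$, it is in general unattainable with $m+o(m/\log m)$ components. The upper bound comes from a perturbation of the dual polytope and a proximal scheme that terminates at an exact interpolant. The lower bound comes from Borsuk's theorem and applies to every method.

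*Keywords:* Minimum norm interpolation; sparsity; stability; representer theorem; Lipschitz selection.

Mathematics Subject Classification 2020: 41A05, 41A65, 46B45, 90C31

## 1. Introduction

In a Hilbert space, the interpolant of least norm is a linear function of the data. It is as stable as an interpolant can be, but it is usually dense. In $\ell_1(\mathbb N)$, a problem with $m$ conditions has a solution with at most $m$ nonzero components [4, 21], and similar representer theorems hold in many Banach spaces [3]. Cheng and Xu [7] found such sparse solutions by maximizing a linear function over a dual polytope, an approach extended to regularized learning in [6]. In [7, Remark 5.5] they raised the question of stability. Behind that question lies one which does not depend on the method: how much stability must be given up in return for sparsity?

The available estimates involve special properties of the functionals or of the data. Compressed sensing assumes a restricted isometry property and nearly sparse signals [5]. Bredies, Kaltenbacher and Resmerita [4] obtained stability in a Bregman distance, and in norm under a source condition. Perturbation bounds for linear programs contain Hoffman constants or circuit imbalances [12, 13], which can be arbitrarily large for fixed $m$. Explicit bounds for $\ell_p$ regularization with $p>1$ appear in [11], where the difficulty of the case $p=1$ is discussed. Al'brecht [1] and Marinov [16] studied how a tolerance in best approximation permits Lipschitz selections, without any requirement of sparsity. A conflict between sparsity and a different notion, algorithmic stability in learning, was shown in [22].

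In this paper we determine the trade-off over the whole range of sparsity levels. Let $L$ be the best Lipschitz constant that can be guaranteed for exact interpolants with $m+k$ nonzero components and norm at most $1+\epsilon$ times the minimum. We prove that
$$
c_1\Big(\frac{m}{k+1}+\log\frac m\epsilon\Big)\le \log (2L)\le C\Big(\frac{m}{k+1}\log\lambda+\log\frac m\epsilon\Big).
$$
Here $\lambda$ is bounded when the dual polytope has $O(m)$ facets, and $\lambda\le m/\epsilon$ in every case. Thus the sparsity promised by the representer theorem can force exponential instability on all methods, while an arbitrarily small fixed proportion of additional components restores polynomial stability.

Several ingredients have earlier sources. Perturbing weights to remove near degeneracy is the idea of sliver exudation [8], and exponentially distributed perturbations are used as in [17]. One of our two basic steps is a proximal step in the sense of [20]. The other, which makes the scheme terminate exactly without losing Lipschitz control, appears to be new. The lower bound uses random subspaces of the kind introduced by Kashin [15], and the volume method for products of Gaussian matrices [18]. Random matrices are known to have exponentially ill-conditioned submatrices [19]. We need more, namely a family of such submatrices that no continuous method can avoid.

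The paper has seven sections. Sec. 2 formulates the problem. In Sec. 3 we perturb the dual polytope, and in Sec. 4 we use it to construct a stable sparse interpolant. The obstruction is established in Sec. 5. Sec. 6 contains the main theorem and a stable representer theorem for dual Banach spaces. Sec. 7 gives an example that accounts for the term $\log(m/\epsilon)$.

## 2. The Stable Interpolation Problem

In this section, we define the quantity to be estimated and reduce the problem to finitely many unknowns.

Let $A$ be an $m\times\infty$ real matrix whose rows are linearly independent bounded sequences, and let $A^j$ be its columns. Rows in $c_0$, as in [7], are a special case. A finite matrix is identified with its extension by zero columns. For $y,c\in\mathbb R^m$, put
$$
\|y\|_A:=\inf\{\|x\|_1: Ax=y\},\qquad \|c\|_*:=\sup_j|\langle c,A^j\rangle|.
$$
These norms are dual to each other; compare [7, Proposition 3.3]. Let $N(A)$ be the least number of columns that suffice to compute $\|c\|_*$ for all $c$, with $N(A)=\infty$ allowed. For rows in $c_0$, the unit ball of $\|\cdot\|_*$ is a polytope [7, Proposition 4.1], and it has $2N(A)$ facets.

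A *rule* for $A$ is a map $R:\mathbb R^m\to\ell_1$ such that $AR(y)=y$ for all $y$. It is *$s$-sparse* if every $R(y)$ has at most $s$ nonzero components. It is *$\kappa$-minimal* if $\|R(y)\|_1\le\kappa\|y\|_A$ for all $y$. We measure its stability by
$$
\operatorname{Lip}(R):=\sup_{y\ne y'}\frac{\|R(y)-R(y')\|_1}{\|y-y'\|_A}.
$$
The denominator is the least change that any interpolant must undergo, so $\operatorname{Lip}(R)\ge1$.

These notions are unaffected by a linear change of coordinates in $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm. If $A$ has $N$ columns and orthonormal rows, then $|y|\le\|y\|_A\le\sqrt N|y|$. In that case $\operatorname{Lip}(R)$ is within a factor $\sqrt N$ of the Euclidean Lipschitz constant.

Our problem is to estimate
$$
L(m,k,N,\epsilon):=\sup_{N(A)\le N}\ \inf\{\operatorname{Lip}(R): R\text{ is $(m+k)$-sparse and $(1+\epsilon)$-minimal}\}.
$$
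Throughout, $0<\epsilon\le1$ and $\alpha:=\epsilon/10$. The symbols $c_1$ and $C$ denote positive absolute constants, which may change from line to line.

**Lemma 2.1.** *The matrix $A$ has a submatrix $A'$, consisting of at most $\min\{N(A),(23/\epsilon)^m\}$ columns, such that $\|y\|_A\le\|y\|_{A'}\le(1+\alpha)\|y\|_A$ for all $y$.*

**Proof.** If $N(A)\le(23/\epsilon)^m$, keep the columns that determine $\|\cdot\|_*$. Otherwise keep a maximal family of columns that is $(\epsilon/11)$-separated in $\|\cdot\|_A$. All columns lie in the unit ball, so a comparison of volumes bounds the size of the family by $(1+22/\epsilon)^m$. Over this family,
$$
\max_j|\langle c,A^j\rangle|\ge(1-\epsilon/11)\|c\|_*\ge\|c\|_*/(1+\alpha).
$$
The assertion follows by duality. $\square$

## 3. A Perturbed Dual Polytope

We now move the facets of the dual polytope slightly, so that no point is close to more than $m+k$ of them. Approximate complementary slackness will then imply exact sparsity.

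In this section and the next, $A$ has $N<\infty$ columns and $s:=m+k$. Let $V:=[A,-A]$, with columns $v_1,\dots,v_{2N}$, so that $\|c\|_*=\max_i\langle c,v_i\rangle$. Inequalities between vectors are understood componentwise.

Let $0<\eta\le\alpha$. We say that a weight vector $w\in[1,1+\alpha]^{2N}$ has *margin* $\eta$ if the following holds: whenever $\langle c,v_i\rangle\le w_i+\eta$ for all $i$, at most $s$ indices satisfy $\langle c,v_i\rangle\ge w_i-\eta$.

**Proposition 3.1.** *Let $\nu:=1+m/(k+1)$. For each of the two values*
$$
\eta=\Big(\frac{160\log(2N/m)}{\alpha}\Big)^{-\nu},\qquad \eta=\frac{\alpha}{4(m+1)}\Big(\frac{2eN}{m}\Big)^{-\nu},\tag{3.1}
$$
*there is a weight vector with margin $\eta$.*

**Proof.** Write $u_i(c):=\langle c,v_i\rangle-w_i$.

For the first value, put $\beta:=\alpha^{-1}\log(2N/m)$ and $w_i:=1+\alpha-\xi_i/\beta$, where the $\xi_i$ are independent exponential variables of mean one. Since $1-t\ge4^{-t}$ on $[0,1/2]$, all weights lie in $[1,1+\alpha]$ with probability
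$$
\Big(1-\frac m{2N}\Big)^{2N}\ge4^{-m}.
$$
Fix an $\eta$-net of the ball $\|c\|_*\le2$ with at most $(5/\eta)^m$ points. Call a net point $c'$ bad if $u_i(c')\le2\eta$ for all $i$ and the set $S:=\{i:u_i(c')\ge-2\eta\}$ has more than $s$ elements. If the weights lie in $[1,1+\alpha]$ and do not have margin $\eta$, then some net point is bad.

Conditionally on $S$, the variables $\xi_i$ remain independent. By the lack of memory of the exponential law, each $i\in S$ has $u_i(c')\le2\eta$ with conditional probability at most $4\beta\eta<1$. Hence a bad net point exists with probability at most
$$
(5/\eta)^m(4\beta\eta)^{s+1}=(20\beta)^m(4\beta\eta)^{k+1}\le8^{-m}.
$$
This is less than $4^{-m}$, which settles the first case.

For the second value, take the $w_i$ independent and uniform in $[1,1+\alpha]$. If the margin property fails, there are $c$ and a set $S$ of $s+1$ indices with $|u_i(c)|\le\eta$ on $S$.

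Fix $S$, and choose among the $v_i$, $i\in S$, a basis of their span with maximal volume. There remain at least $k+1$ indices $i\in S$. By Cramer's rule, each corresponding vector has an expansion $v_i=\sum_jt_{ij}v_j$ in this basis with $|t_{ij}|\le1$. Failure on $S$ therefore requires
$$
\Big|w_i-\sum_jt_{ij}w_j\Big|\le(m+1)\eta
$$
for all these $i$. Given the weights of the basis, this has probability at most
$$
\big(2(m+1)\eta/\alpha\big)^{k+1}\le\tfrac12(2eN/m)^{-s-1}.
$$
There are at most $(2eN/m)^{s+1}$ sets $S$, so the proof is complete. $\square$

Fix a weight vector $w$ with margin $\eta$. We call a vector $p\ge0$ in $\mathbb R^{2N}$ *$\sigma$-certified* if there are $c\in\mathbb R^m$ and $g\in\mathbb R^{2N}$ with $|g|\le\sigma$ such that
$$
V^Tc\le w+g,\quad\text{with equality on the support of }p.\tag{3.2}
$$
The same pair $(c,g)$ certifies every nonnegative vector whose support lies in that of $p$.

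**Lemma 3.2.** *If $p$ is $\eta$-certified, then it has at most $s$ nonzero components and $\|p\|_1\le(1+4\alpha)\|Vp\|_A$. The vector $c$ in (3.2) satisfies $\|c\|_*\le1+2\alpha$.*

**Proof.** The first claim follows from the margin property, and the last from (3.2). Moreover,
$$
(1-\alpha)\|p\|_1\le\langle w+g,p\rangle=\langle c,Vp\rangle\le(1+2\alpha)\|Vp\|_A.
$$
Finally, $(1+2\alpha)/(1-\alpha)\le1+4\alpha$. $\square$

## 4. A Finite Proximal Scheme

This section constructs an $\eta$-certified solution of $Vp=y$ that is a Lipschitz function of $y$. After round $t$ of the construction, either the residual is zero or at least $t$ components are much larger than the residual. A certified vector has at most $s$ nonzero components, so the residual vanishes after $s+1$ rounds. Each round will multiply the Lipschitz constant by only $1+O(1/s)$, apart from an additive term.

By John's theorem [14], we may choose coordinates in $\mathbb R^m$ so that
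$$
|y|\le\|y\|_A,\qquad |c|\le\sqrt m\,\|c\|_*.
$$
In particular, $|Vx|\le\|x\|_1$. Set
$$
n:=s+1,\qquad P:=100n/\eta.
$$
When two sets of inputs are compared, $\Delta$ denotes the difference of corresponding quantities. We shall use the elementary fact that
$$
\langle a-a',p-p'\rangle\le0\quad\text{if }a,a',p,p'\ge0\text{ and }\langle a,p\rangle=\langle a',p'\rangle=0.\tag{4.1}
$$

We begin with the *proximal step*. Given $y$ and $q\ge0$, put $\rho:=|y-Vq|$ and $h:=P^2\rho$. Let $p^+$ be the unique minimizer over $p\ge0$ of
$$
h\langle w,p\rangle+\tfrac12|p-q|^2+\tfrac12P^{24}|y-Vp|^2,\tag{4.2}
$$
and let $r^+:=y-Vp^+$. The optimality condition is
$$
hw+p^+-q-P^{24}V^Tr^+\ge0,\quad\text{with equality on the support of }p^+.\tag{4.3}
$$

**Lemma 4.1.** *Suppose that $q$ is $\sigma$-certified, where $\sigma^2+\eta^2/n\le\eta^2$. Then $p^+$ is $(\sigma^2+\eta^2/n)^{1/2}$-certified, and*
$$
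|p^+-q|\le P^2\rho,\qquad |r^+|\le P^{-12}\rho.\tag{4.4}
$$
*For two such inputs $(q,y)$,*
$$
|\Delta p^+|^2+P^{24}|\Delta r^+|^2\le\big(|\Delta q|+P^3|\Delta\rho|\big)^2+P^{24}|\Delta y|^2.\tag{4.5}
$$

**Proof.** If $\rho=0$, then $p^+=q$ and the first assertions are clear. Otherwise, (4.3) shows that $p^+$ satisfies (3.2) with
$$
g:=(p^+-q)/h,\qquad c:=P^{24}r^+/h.
$$
Let $(c',g')$ certify $q$. Then $|c'|\le2\sqrt m$ and $|c|\le(2+|g|)\sqrt m$. Applying (4.1) to the two certificates gives
$$
\langle g-g',p^+-q\rangle\le\langle c-c',(y-Vq)-r^+\rangle.
$$
Divide by $h$ and use $-\langle c-c',c\rangle\le|c'|^2/4\le m$. We obtain
$$
\tfrac12(|g|^2-\sigma^2)\le P^{-2}|c-c'|+P^{-24}m\le P^{-2}\sqrt m\,(5+|g|).
$$
If $|g|>1$, the left side is at least $|g|/4$ and the right side is smaller than $|g|/4$. Thus $|g|\le1$, and
$$
|g|^2\le\sigma^2+12\sqrt m\,P^{-2}\le\sigma^2+\eta^2/n.
$$
The bounds (4.4) follow from $|g|\le1$ and $|c|\le3\sqrt m$.

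For (4.5), apply (4.1) to (4.3), which also holds when $\rho=0$. This yields
$$
\langle(\Delta h)w+\Delta p^+-\Delta q,\Delta p^+\rangle\le P^{24}\langle\Delta r^+,\Delta y-\Delta r^+\rangle\le\tfrac12P^{24}\big(|\Delta y|^2-|\Delta r^+|^2\big).
$$
By Lemma 3.2, $\Delta p^+$ has at most $2s$ nonzero components. Hence $|\langle w,\Delta p^+\rangle|\le P|\Delta p^+|$. With $b:=|\Delta q|+P^3|\Delta\rho|$, the left side is therefore at least
$$
|\Delta p^+|^2-b|\Delta p^+|\ge\tfrac12\big(|\Delta p^+|^2-b^2\big).
$$
This proves (4.5). $\square$

Proximal steps alone need not terminate. We precede each of them by a *reset step*, which discards the small components when the large ones nearly suffice. Two auxiliary constructions are required.

First, for an index set $J$, regard $\mathbb R^J$ as a subspace of $\mathbb R^{2N}$ and write $x_J$ for the restriction of $x$ to $J$. Let $T:\mathbb R^m\to\mathbb R^J$ be the truncated pseudo-inverse of $V|_{\mathbb R^J}$, formed from the singular values that are at least $P^{-7}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{2N}$ onto $\mathbb R^J\ominus\operatorname{ran}T$, and let $Q:=I-VT$. The singular value decomposition shows that $Q$ is an orthogonal projection and that
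$$
\begin{gathered}
\|T\|\le P^7,\qquad\|V\Pi\|\le P^{-7},\qquad \Pi T=0,\qquad QVT=0,\\
x-\Pi x=TVx\quad\text{and}\quad QVx=V\Pi x\qquad(x\in\mathbb R^J).
\end{gathered}\tag{4.6}
$$
For empty $J$, we have $T=0$, $\Pi=0$ and $Q=I$.

Second, for a Euclidean vector $X$ and $\vartheta>0$, define $\chi\in[0,1]$ by
$$
\chi|X|=\phi(|X|),\qquad \phi(t):=\min\{t,(1+1/n)(t-\vartheta)_+\},\tag{4.7}
$$
with $\chi=0$ if $X=0$. Then $\chi=0$ for $|X|\le\vartheta$, and $\chi=1$ for $|X|\ge(n+1)\vartheta$. In all cases $(1-\chi)|X|\le\vartheta$.

The vector $\chi X$ is $2$-Lipschitz in $\vartheta$ and $(1+1/n)$-Lipschitz in $X$. The latter claim follows from the corresponding property of $\phi$ and the identity $|au-bv|^2=(a-b)^2+ab|u-v|^2$ for unit vectors $u,v$.

We can now define vectors $p^t=p^t(y)$, for $0\le t\le n$, with residuals $r^t:=y-Vp^t$. Start from $p^0:=0$. Given $p=p^t$ and $r=r^t$, put $q:=p$ if $r=0$. Otherwise, let $J$ index $t$ largest components of $p$, and put
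$$
a:=\Pi p+Ty,\qquad D:=p-a,\qquad X:=(D,P^5VD),\qquad q:=a+\chi D,\tag{4.8}
$$
where $\chi$ is given by (4.7) with $\vartheta:=P^{10}|r|$. In either case, $p^{t+1}$ is the result $p^+$ of the proximal step for $(q,y)$.

Since $p-q=(1-\chi)D$, we have
$$
|q-p|\le P^{10}|r|,\qquad \rho=|y-Vq|\le2P^5|r|.\tag{4.9}
$$
We also record, for $f:=y-Va$, the identities
$$
f=Qy-V\Pi p=Qf,\qquad VD=f-r,\qquad y-Vq=f-\chi VD=\chi r+(1-\chi)f.\tag{4.10}
$$

The next lemma shows that the scheme is well defined and that every round makes progress.

**Lemma 4.2.** *For $0\le t\le n$, the vector $p^t$ is $\eta\sqrt{t/n}$-certified. Moreover, either $r^t=0$ or at least $t$ components of $p^t$ are not smaller than $P^{11}|r^t|$.*

**Proof.** For $t=0$, take $c=0$ and $g=0$. Assume the assertion for some $t<n$. If $r=0$, then $p^+=p$, so suppose that $r\ne0$.

Let $z$ be the restriction of $p$ to the complement of $J$. On that complement $q$ equals $\chi z$. On $J$, both $p$ and $q$ are positive, by (4.9) and the induction hypothesis. Thus $q\ge0$, and $q$ inherits the certificate of $p$. Lemma 4.1 gives the required certificate for $p^+$.

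If $\rho=0$, then $r^+=0$. Suppose that $\rho>0$. For $j\in J$, (4.4) and (4.9) give
$$
p_j^+\ge(P^{11}-P^{10}-2P^7)|r|\ge\rho\ge P^{11}|r^+|.
$$
We must find one more such component. Let $z^+$ be the restriction of $p^+$ to the complement of $J$. It is enough to prove that $\|z^+\|_1>\rho/4$. Indeed, $z^+$ then has a component of size at least $\rho/(4s)\ge P^{11}|r^+|$.

Assume instead that $\|z^+\|_1\le\rho/4$. By (4.6),
$$
D=z+D_J,\qquad D_J=-T(r+Vz),
$$
and so $QVD_J=0$. We also have
$$
f=r^++V(p^+-a),\qquad p^+-a=z^++(p^+-q)_J+\chi D_J.
$$
Applying $Q$ and using (4.4), (4.6) and (4.10), we find
$$
|f|\le P^{-12}\rho+\rho/4+P^{-7}P^2\rho\le\rho/2.
$$
The last identity in (4.10) now gives $\rho\le2\chi|r|$. In particular, $\chi>0$ and $|f|\le|r|$. Furthermore,
$$
\chi|z|\le|z^+|+P^2\rho\le3P^2\chi|r|,
$$
so $|z|\le3P^2|r|$. Since $|Vz|\le\sqrt s\,|z|$ and $|VD|\le2|r|$, it follows that
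$$
|X|\le|z|+P^7\big(|r|+\sqrt s\,|z|\big)+2P^5|r|\le P^{10}|r|=\vartheta.
$$
This forces $\chi=0$, a contradiction. $\square$

We turn to the dependence on the data.

**Lemma 4.3.** *The map $F_t(y):=(p^t(y),P^{12}r^t(y))$ is $L_t$-Lipschitz for the Euclidean norms, where*
$$
L_0=P^{12},\qquad L_{t+1}=(1+2/n)L_t+2P^{12}.
$$

**Proof.** The case $t=0$ is clear. Assume the assertion for some $t<n$, so that $p=p^t$ and $r=r^t$ are continuous. Fix $y$ and compare it with a nearby point $\bar y$. With $\omega:=|\Delta r|+|\Delta y|$, we claim that for $\bar y$ sufficiently close to $y$,
$$
|\Delta q|+P^3|\Delta\rho|\le(1+1/n+5P^{-2})|\Delta p|+5P^{10}\omega.\tag{4.11}
$$
There are three cases.

Suppose first that $r(y)=0$. Then $q=p$ and $\rho=0$ at $y$, while $|r(\bar y)|=|\Delta r|$. Hence (4.11) follows from (4.9) at $\bar y$.

Suppose next that $r(y)\ne0$ and the choice of $J$ at $y$ is not unique. By Lemma 4.2, at least $t+1$ components of $p$ then exceed $(n+1)\vartheta$. This remains true near $y$. Every choice of $J$ omits one of these components, so $|X|>(n+1)\vartheta$. Thus $q=p$ and $\rho=|r|$ near $y$, and (4.11) holds.

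In the remaining case, $r\ne0$ and $J$ is constant near $y$. By (4.6) and (4.10),
$$
|\Delta f|\le|\Delta y|+P^{-7}|\Delta p|.
$$
Since $D=(I-\Pi)p-Ty$ and $VD=f-r$, we get
$$
|\Delta X|\le|(I-\Pi)\Delta p|+P^{-2}|\Delta p|+2P^7\omega.
$$
The Lipschitz properties of (4.7) then give
$$
|\Delta(\chi X)|\le(1+1/n)|(I-\Pi)\Delta p|+2P^{-2}|\Delta p|+3P^{10}\omega.
$$
Now $q=\Pi p+\chi D+Ty$ and $\Pi D=0$. By orthogonality,
$$
\begin{aligned}
|\Delta q|&\le\big(|\Pi\Delta p|^2+|\Delta(\chi X)|^2\big)^{1/2}+P^7|\Delta y|\\
&\le(1+1/n+2P^{-2})|\Delta p|+4P^{10}\omega.
\end{aligned}
$$
From $y-Vq=f-\chi VD$ we also obtain
$$
|\Delta\rho|\le|\Delta f|+P^{-5}|\Delta(\chi X)|\le3P^{-5}|\Delta p|+4P^5\omega.
$$
These two estimates prove (4.11).

Combine (4.11) with (4.5), and use $|\Delta p|\le|\Delta F_t|$ and $|\Delta r|\le P^{-12}|\Delta F_t|$. The result is
$$
|\Delta F_{t+1}|\le(1+1/n+10P^{-2})|\Delta F_t|+2P^{12}|\Delta y|\le L_{t+1}|\Delta y|.
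$$
This holds for every $y$ and all $\bar y$ sufficiently close to $y$. A compactness argument along line segments makes the bound global. $\square$

We have arrived at the main result of this section.

**Theorem 4.4.** *If there is a weight vector with margin $\eta$, then $A$ has an $s$-sparse, $(1+4\alpha)$-minimal rule $R$ with*
$$
\operatorname{Lip}(R)\le\big(100(s+1)/\eta\big)^{14}.
$$

**Proof.** By Lemmas 4.2 and 3.2, $p^n$ has at most $s=n-1$ nonzero components. The alternative in Lemma 4.2 then forces $r^n=0$.

Define $R(y)_j:=p^n_j-p^n_{N+j}$ for $1\le j\le N$. Then $AR(y)=y$, and Lemma 3.2 gives the sparsity and the norm bound. Lemma 4.3 gives $L_n\le e^2(2n+1)P^{12}$. Therefore
$$
\|\Delta R\|_1\le\sqrt{2s}\,|\Delta p^n|\le P^{14}|\Delta y|\le P^{14}\|\Delta y\|_A.\qquad\square
$$

## 5. A Topological Obstruction

In this section, we show that exponential dependence on $m/(k+1)$ cannot be avoided, even when the norm may exceed the minimum by a large factor $\kappa\ge1$.

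We first identify affine subspaces that the range of every continuous rule must meet. We use the homotopy invariance of the Brouwer degree, together with Borsuk's theorem: a continuous odd map from a centered ball of $\mathbb R^m$ to $\mathbb R^m$ with no zero on the boundary has odd degree [10, Chap. 1].

**Lemma 5.1.** *Let $A$ be an $m\times N$ matrix of rank $m$. Let $\mathscr Z\subset\mathbb R^N$ be a subspace of codimension $m$ such that*
$$
\|Az\|_A\le\frac{\|z\|_1}{2\kappa}\qquad(z\in\mathscr Z).\tag{5.1}
$$
*Then the range of every continuous $\kappa$-minimal rule $R$ meets every translate $x^0+\mathscr Z$.*

**Proof.** Let $U:\mathbb R^N\to\mathbb R^m$ be linear with kernel $\mathscr Z$. For $0\le\tau\le1/2$, define
$$
R_\tau(y):=(1-\tau)R(y)-\tau R(-y),\qquad H_\tau(y):=U\big(R_\tau(y)-(1-2\tau)x^0\big).
$$
Each $R_\tau$ is a $\kappa$-minimal rule. If $H_\tau(y)=0$, then (5.1) gives
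$$
\|y\|_A\le\|x^0\|_1+\frac{\kappa\|y\|_A+\|x^0\|_1}{2\kappa}.
$$
Hence $\|y\|_A\le3\|x^0\|_1$. On any larger ball, all the maps $H_\tau$ have the same degree. The map $H_{1/2}$ is odd, so this degree is nonzero, and $H_0$ has a zero. $\square$

Next we construct a matrix for which these intersections occur at ill-conditioned sets of columns. Divide the coordinates of $\mathbb R^{2d\ell}$ into $\ell$ blocks of length $2d$. Call an index set *balanced* if it has exactly $d$ elements in each block.

**Lemma 5.2.** *There is a positive integer $d\le C\kappa^4$ with the following property. For each $\ell\ge2$, there are $d$-dimensional subspaces $\mathscr Z_1,\dots,\mathscr Z_\ell$ of $\mathbb R^{2d}$ and a $d\ell\times2d\ell$ matrix $B$ of full rank such that*

(a) *$\|Bz\|_B\le\|z\|_1/(2\kappa)$ for all $z\in\mathscr Z_1\oplus\dots\oplus\mathscr Z_\ell$;*

(b) *for every balanced set $J$, some nonzero $z\in\ker B$ satisfies $\|z_{J^c}\|_1\le2^{15-\ell}\|z\|_1$.*

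**Proof.** Put
$$
\mu:=\frac1{16000\kappa},\qquad\gamma:=\lceil2/\mu\rceil,\qquad j:=40\gamma^2,\qquad d:=10\gamma^2j.
$$
Note that $j^2=4d$. Let $Z_i,M_i$, for $1\le i\le\ell$, be independent $2d\times d$ matrices with independent standard Gaussian entries. We establish two properties of these matrices, and then construct $B$.

First, for each $i$, with probability at least $1/2$,
$$
\frac{d}{1000}|u|\le\|Z_iu\|_1\le8d|u|,\qquad\|M_iu\|_1\le8d|u|\qquad(u\in\mathbb R^d).\tag{5.2}
$$
Indeed, the operator norm of either matrix exceeds $\sqrt{2d}+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [9]. Thus both norms are at most $4\sqrt{2d}$, except with probability $2e^{-9/2}$. This gives the upper bounds.

Let $a:=10^{-3}$. For a unit vector $u$, the bound on the Gaussian density and the volume of the $\ell_1$ ball give
$$
\mathbb P\big(\|Z_iu\|_1\le2ad\big)\le(2\pi)^{-d}\frac{(4ad)^{2d}}{(2d)!}\le(3a)^{2d}.
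$$
The sphere has an $(a/8)$-net of at most $(17/a)^d$ points. Except with probability $(153a)^d$, we have $\|Z_iu\|_1>2ad$ throughout this net. Together with the upper bound, this gives the lower bound in (5.2). By independence, (5.2) holds for all $i$ with probability at least $2^{-\ell}$.

Second, for $d$-element sets $I_2,\dots,I_\ell\subset\{1,\dots,2d\}$, put $G_i:=Z_{i,I_i}^{-1}M_{i,I_i}$, where the second subscript selects rows. The inverses exist almost surely. We claim that, except with probability less than $2^{-\ell}$,
$$
\|G_\ell\cdots G_2\|\ge\gamma^{\ell-1}\quad\text{for all choices of }I_2,\dots,I_\ell.\tag{5.3}
$$

For a $j$-dimensional subspace $E$, let $\operatorname{vol}_E(G)$ be the factor by which a matrix $G$ multiplies $j$-dimensional volume in $E$. Let $\zeta_r$ denote independent variables, each distributed as the length of a standard Gaussian vector in $\mathbb R^r$. If $G$ is a $d\times d$ Gaussian matrix, Gram–Schmidt orthogonalization shows that $\operatorname{vol}_E(G)$ has the law of $\zeta_d\cdots\zeta_{d-j+1}$.

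Also, $\operatorname{vol}_E(G^{-1})$ has the law of $(\zeta_1\cdots\zeta_j)^{-1}$. To see this, use rotation invariance to take $E$ spanned by the first $j$ coordinate vectors. Then $G^{-1}E$ is the null space of the last $d-j$ rows of $G$. On that space the first $j$ rows act as an independent $j\times j$ Gaussian matrix.

Since $j$ is even, we have
$$
\begin{aligned}
\mathbb E\zeta_r^{\,j}&=r(r+2)\cdots(r+j-2)\le(2j)^{j/2}&&(r\le j),\\
\mathbb E\zeta_r^{-j}&=\big[(r-2)(r-4)\cdots(r-j)\big]^{-1}\le(d-2j)^{-j/2}&&(r>d-j).
\end{aligned}
$$
Volume factors multiply under composition, and their laws do not depend on $E$. Successive conditioning therefore gives
$$
\mathbb E\operatorname{vol}_E(G_\ell\cdots G_2)^{-j}\le\Big(\frac{2j}{d-2j}\Big)^{j^2(\ell-1)/2}\le(2\gamma)^{-j^2(\ell-1)}.
$$
Since $\operatorname{vol}_E(G)\le\|G\|^j$, Markov's inequality bounds the probability of failure for one choice of the sets by $2^{-j^2(\ell-1)}=16^{-d(\ell-1)}$. There are at most $4^{d(\ell-1)}$ choices, and the claim follows.

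Fix matrices satisfying both (5.2) and (5.3), and let $\mathscr Z_i:=\operatorname{ran}Z_i$. For $u=(u_1,\dots,u_\ell)\in(\mathbb R^d)^\ell$, with $u_0:=0$, define
$$
(Zu)_i:=Z_iu_i,\qquad(Wu)_i:=Z_iu_i-\mu M_iu_{i-1}.
$$
By (5.2),
$$
\|Zu-Wu\|_1\le\frac{\|Zu\|_1}{2\kappa}.\tag{5.4}
$$
Thus $W$ is injective, and we may choose $B$ with $\ker B=\operatorname{ran}W$. Since $BZu=B(Zu-Wu)$, assertion (a) follows.

For (b), let $I_i$ be the complement of $J$ in block $i$. By (5.3), there is a unit vector $u_1$ such that the recursion $u_i:=\mu G_iu_{i-1}$ gives $|u_\ell|\ge2^{\ell-1}$. The vector $z:=Wu$ vanishes on $I_2,\dots,I_\ell$. By (5.2) and (5.4),
$$
\|z_{J^c}\|_1\le8d,\qquad\|z\|_1\ge\tfrac12\|Zu\|_1\ge\frac{2^{\ell-1}d}{2000}.
$$
This proves (b). $\square$

A direct sum of $k+1$ copies of $B$ leaves at least one copy without an additional component.

**Theorem 5.3.** *For all $m\ge1$, $k\ge0$ and $\kappa\ge1$, there is a matrix $A$ with $m$ independent rows and at most $2m$ columns such that every $(m+k)$-sparse, $\kappa$-minimal rule satisfies*
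$$
\operatorname{Lip}(R)\ge2^{-17}\exp\Big(\frac{c_1m}{\kappa^4(k+1)}\Big).
$$

**Proof.** Let $\ell:=\lfloor m/(d(k+1))\rfloor$. It suffices to achieve $\operatorname{Lip}(R)\ge2^{\ell-16}$. This is trivial if $\ell<2$. Otherwise, let $A$ be the direct sum of $k+1$ copies of $B$ and an identity matrix of order $m-(k+1)d\ell$.

Let $\mathscr Z$ be the direct sum of the spaces $\mathscr Z_i$ over all blocks of all copies, with zeros in the identity part. It has codimension $m$ and satisfies (5.1).

Choose $x^0$ equal to $1$ on the identity part. In each block, choose it so that all vectors in its coset modulo $\mathscr Z_i$ have at least $d$ nonzero entries. This excludes only finitely many subspaces of dimension at most $2d-1$.

We may assume that $R$ is Lipschitz. Lemma 5.1 gives $y^0$ with $R(y^0)\in x^0+\mathscr Z$. On an open neighborhood of $y^0$, the vector $R(y)$ therefore has at least $d$ nonzero entries in each block, and no zero entry in the identity part. These account for $m$ entries.

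Choose a point of this neighborhood at which the support of $R$ has maximal size. By continuity, the support is constant near that point. There are at most $k$ further entries, so in one copy of $B$ the support is a balanced set $J$. The square submatrix $B_J$ has an open set in its range and is thus invertible. Locally, the corresponding component of $R$ is given by $B_J^{-1}$.

Take $z$ from Lemma 5.2(b). Perturb the data of this copy by a small multiple of $Bz_J=-Bz_{J^c}$. The corresponding component of $R$ changes by the same multiple of $z_J$. Hence $\|z_J\|_1\le\operatorname{Lip}(R)\|z_{J^c}\|_1$. Since $\operatorname{Lip}(R)\ge1$,
$$
\|z\|_1\le2\operatorname{Lip}(R)\|z_{J^c}\|_1\le2^{16-\ell}\operatorname{Lip}(R)\|z\|_1.\qquad\square
$$

## 6. Solution to the Stable Interpolation Problem

We now combine the construction with the obstruction. We also use Proposition 7.1 below, whose proof is independent of this section.

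**Theorem 6.1.** *Let $m\ge2$, $k\ge0$, $2m\le N\le\infty$ and $0<\epsilon\le1$. Put*
$$
\lambda:=\min\Big\{\frac{2N}m,\ \frac{\log(4N/m)}\epsilon,\ \frac m\epsilon\Big\}.
$$
*Then*
$$
c_1\Big(\frac m{k+1}+\log\frac m\epsilon\Big)\le\log\big(2L(m,k,N,\epsilon)\big)\le C\Big(\frac m{k+1}\log\lambda+\log\frac m\epsilon\Big).
$$

**Proof.** Since $2\le\lambda\le m/\epsilon$, the upper bound for $k>m$ follows from that for $k=m$. Assume that $k\le m$.

Pass to the submatrix of Lemma 2.1. Its number $N'$ of columns satisfies $N'\le N$ and $\log(2N'/m)\le m\log(46/\epsilon)$. For this submatrix, the larger of the two values in (3.1) satisfies
$$
\log\frac1\eta\le C\Big(\frac m{k+1}\log\lambda+\log\frac m\epsilon\Big).
$$
Apply Theorem 4.4. Returning to $A$ multiplies the norm bound and the Lipschitz bound by at most $1+\alpha$. Since $(1+\alpha)(1+4\alpha)\le1+\epsilon$, the upper bound follows.

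For the lower bound, write $L=L(m,k,N,\epsilon)$. The trivial estimate, Theorem 5.3 with $\kappa=2$, and Proposition 7.1 give respectively
$$
L\ge1,\qquad L\ge2^{-17}e^{c_1m/(k+1)},\qquad L\ge\frac{\sqrt m}{8\epsilon}.
$$
A suitable fixed convex combination of the resulting bounds for $\log(2L)$ completes the proof. $\square$

Two consequences deserve to be stated separately. For the first, take $k=\lfloor\delta m\rfloor$. For the second, observe that $\lambda$ is bounded.

**Corollary 6.2.** *Let $m\ge2$.*

(i) *For every $A$ and every $0<\delta\le1$, there is a $(1+\epsilon)$-minimal rule with at most $(1+\delta)m$ nonzero components and Lipschitz constant at most $(m/\epsilon)^{C/\delta}$.*

(ii) *If $2m\le N\le Km$ with $K$ fixed, then $\log(2L)$ has the exact order $m/(k+1)+\log(m/\epsilon)$. Thus $L$ is polynomially bounded in $m/\epsilon$ if and only if $k+1$ is at least of order $m/\log(m/\epsilon)$.*

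The first assertion does not involve the number of columns. It therefore extends to other Banach spaces, including spaces of Radon measures, where the extreme points are signed point masses.

**Corollary 6.3.** *Let $\mathscr X$ be a real dual Banach space, and let $\Phi:\mathscr X\to\mathbb R^m$, $m\ge2$, be a weak\* continuous linear surjection. Give $\mathbb R^m$ the quotient norm. For $0<\delta,\epsilon\le1$, the map $\Phi$ has an $(m/\epsilon)^{C/\delta}$-Lipschitz right inverse $R$ with $\|R(y)\|\le(1+\epsilon)\|y\|$, such that each $R(y)$ is a linear combination of at most $(1+\delta)m$ extreme points of the unit ball.*

**Proof.** Choose extreme points $f_j$ whose images under $\Phi$ are dense in the image of the set of all extreme points. Put $A^j:=\Phi f_j$. By the Krein–Milman theorem, $\|c\|_*=\|\Phi^*c\|$. Hence $\|\cdot\|_A$ is the quotient norm. Compose the rule of Corollary 6.2(i) with the contraction $x\mapsto\sum_jx_jf_j$. $\square$

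The construction may be summarized in three steps.

**Step 1:** Select finitely many columns by Lemma 2.1, and choose coordinates by John's theorem.

**Step 2:** Choose weights as in Proposition 3.1. The same weights serve for all data.

**Step 3:** Given $y$, start from zero and perform $m+k+1$ rounds. Each consists of the reset (4.8) and the strictly convex quadratic program (4.2).

**Remark 6.4.** When $N/m$ is unbounded, the two sides of Theorem 6.1 differ by the factor $\log\lambda\le\log(m/\epsilon)$ in the first term. We do not know whether this factor is necessary. The absolute constants, including the exponent $14$ in Theorem 4.4, have not been optimized, and we make no claim of practical efficiency.

## 7. Example

We finish with an explicit matrix for which even dense rules must pay for near minimality. The averaging argument is the one used in Assouad's lemma [2].

Let $m\ge2$, and let $n$ be the power of two with $m/4<n\le m/2$. Let $h_1,\dots,h_n\in\{-1,1\}^n$ be the rows of a Hadamard matrix, and let $e_1,\dots,e_n$ be the coordinate vectors. Form the matrix with the $3n$ columns
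$$
(1,h_j),\qquad(1,-h_j),\qquad\Big(0,\frac{\sqrt n}{2\epsilon}e_j\Big),\qquad1\le j\le n.
$$
Let $A$ be its direct sum with an identity matrix of order $m-n-1$. Then $A$ has rank $m$ and at most $2m$ columns.

**Proposition 7.1.** *Every $(1+\epsilon)$-minimal rule for this matrix satisfies $\operatorname{Lip}(R)\ge\sqrt m/(8\epsilon)$.*

**Proof.** For $\sigma\in\{-1,1\}^n$, let $y_\sigma:=(1,\sigma/\sqrt n,0)$. The coefficients of $\sigma$ in the basis $(h_j)$ have Euclidean norm one. Hence $\sigma/\sqrt n$ lies in the convex hull of the vectors $\pm h_j$, and $\|y_\sigma\|_A=1$.

Let $x^\sigma$ be the part of $R(y_\sigma)$ belonging to the columns $(1,\tau)$, $\tau=\pm h_j$. Let $z^\sigma$ be the part belonging to the next $n$ columns. The entries of $x^\sigma$ sum to one, so $\|z^\sigma\|_1\le\epsilon$. Put
$$
f(\sigma):=\sum_\tau x^\sigma_\tau\,\tau=\frac\sigma{\sqrt n}-\frac{\sqrt n}{2\epsilon}z^\sigma.
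$$
Then $\langle\sigma,f(\sigma)\rangle\ge\sqrt n/2$. For some $i$, the average of $\sigma_if_i(\sigma)$ over all $\sigma$ is therefore at least $1/(2\sqrt n)$.

Pair the sign vectors that differ only in coordinate $i$. Some pair $\sigma,\sigma'$ satisfies
$$
\|x^\sigma-x^{\sigma'}\|_1\ge|f_i(\sigma)-f_i(\sigma')|\ge1/\sqrt n.
$$
On the other hand, $y_\sigma-y_{\sigma'}$ is $\pm4\epsilon/n$ times a column of $A$. Hence $\operatorname{Lip}(R)\ge\sqrt n/(4\epsilon)\ge\sqrt m/(8\epsilon)$. $\square$

For $m=2$ the matrix is
$$
\begin{bmatrix}1&1&0\\1&-1&1/(2\epsilon)\end{bmatrix}.
$$
Letting $\epsilon\to0$ shows that exactly minimal $\ell_1$ interpolants admit no uniform Lipschitz bound, even for two conditions and three unknowns. By comparison, the minimum $\ell_2$ norm interpolant is always a linear isometry for its own quotient norm. Some tolerance in the norm is thus indispensable in $\ell_1$, and by Theorem 5.3, polynomial stability requires some tolerance in the sparsity as well.
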